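# The Variance Cost of Two-Sided Randomization in Booking Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided randomization (TSR) sorts a platform's bookings into four cells. Johari, Li, Liskovich, and Weintraub (2022) combine the cells linearly to correct for interference, and find in simulations that the correction raises variance moderately. We study the worst case of this cost in their Markov chain model, with $N$ listings and unit mean occupancy times, observed in steady state for time $T\ge1$. The answer depends on whether the four weights are *additive*, that is, a customer-arm term plus a listing-arm term.

Given the assignment of listings, additive estimators have standard error $O(1/\sqrt{NT})$ in every market. With equal arms, the variances of the customer-side and listing-side estimators are at most $5+4/T$ times the value obtained by treating bookings as independent Poisson counts, and the constant 5 is optimal.

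For every non-additive estimator and all large $N$, there is a market in which the standard error is $\Omega(1/\sqrt T)$, with a constant independent of $N$. This is tight up to a factor $\sqrt{\log N}$, and the bound applies to any procedure that estimates the same steady-state quantity from the full event log. The markets used are nearly sold out, and their number of types grows with $N$. With a large fixed number $L$ of listing types, $N\to\infty$ and $T\ge\log(4N)$, the worst-case order is $L/\sqrt{NT}$. Finally, among linear estimators that are unbiased without interference, only non-additive ones improve on the first-order bias of one-sided experiments in a homogeneous balanced market.

## 1. Introduction

A platform that tests a feature can randomize its customers (CR), its listings (LR), or both (TSR). In a TSR experiment the feature appears only when a treated customer meets a treated listing. Differences among the three untreated cells then reveal competition, and can be used to correct an estimate of the global treatment effect (GTE).

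Johari, Li, Liskovich, and Weintraub (2022), henceforth JLLW, propose such corrections and study them in a deterministic mean field limit. Their simulations indicate that estimators with less bias have more variance, and they expect this cost to fade as the market grows. They leave open which estimators best balance bias against variance, and how wrong standard errors computed under independence can be. We give worst-case answers, and find that market size need not remove the cost.

For intuition, add one available listing to a market. Some customer books it in place of a second listing. That listing is now spare, so a later customer books it in place of a third, and so on. However long this *substitution chain* is, every intermediate customer and listing still takes part in one booking. The row and column totals of the $2\times2$ table of bookings therefore hardly move. The individual cells can move a great deal, because every link changes who books whom. The competition corrections read the individual cells.

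Our contributions are as follows.

**Additive estimators.** Section 4 attaches to each linear estimator a number $\chi$ that vanishes exactly when the estimator uses only row and column totals. In Section 5.2 we show that these estimators have standard error $O(1/\sqrt{NT})$ in every market, given the assignment of listings. For CR and LR with equal arms, the worst ratio of true variance to Poisson variance lies between $5$ and $5+4/T$.

**Lower bounds for all other linear estimators.** Suppose that $\chi\ne0$. In the scaling of JLLW, with a large fixed number $L$ of listing types and $T\ge\log(4N)$, the worst-case standard error has order $L/\sqrt{NT}$ (Section 5.3). If the number of types is unrestricted, it has order at least $1/\sqrt T$ for all large $N$, even when treatment multiplies every utility by the same factor close to one (Section 5.4). The lower bounds cover every procedure that estimates the same steady-state quantity from the event log. In particular, the competition effects that TSR is designed to measure cannot be estimated consistently, uniformly over markets, at a fixed horizon.

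**A bias-variance tradeoff.** Section 6 shows that $\chi$ also governs bias. Take a linear estimator that is unbiased without interference. In a homogeneous balanced market, its first-order bias differs from that of CR by a multiple of $\chi$. Any improvement on CR thus brings a worst-case standard error that does not vanish with $N$.

The lower bounds use customers who almost always book. Section 5.5 shows that such customers are necessary.

## 2. Related work

**Two-sided randomization.** The design was introduced by JLLW and, independently, by Bajari et al. (see Bajari et al. 2023). Masoero et al. (2021), Sudijono et al. (2026), and Tian et al. (2026) develop inference for it under local interference. That assumption excludes substitution chains. Chawla and Syrgkanis (2026) compare the biases of two linear estimators in the homogeneous balanced mean field model. Our Proposition 3 extends their first-order calculation to general weights.

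**Variance of one-sided experiments.** Li et al. (2022) compute variances in a static market with finitely many types. Johari, Li, Murthy, and Weintraub (2024) study CR with homogeneous listings, and show that the usual variance estimator is unbiased in A/A tests. Closest to our upper bounds are Johari and Murthy (2026, Proposition 4.1). They bound the order of the variance of one-sided estimators under general preferences, in a market without replenishment, by perturbing one participant at a time. Theorem 1(a) is a dynamic counterpart of their result. To our knowledge, the optimal constant and the lower bounds for non-additive estimators are new.

**Lower bounds under Markovian interference.** Farias et al. (2022) and Johari, Li, Murthy, and Weintraub (2024) give Cramér–Rao bounds for unbiased estimation of the GTE, which concerns systems that were never run. Our bounds allow biased estimators, and concern the booking rates of the experiment that is running.

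**Techniques.** Following one extra unit of inventory is a classical argument (Karp et al. 1990, Mahajan and van Ryzin 2001). We also use path coupling (Bubley and Dyer 1997), Le Cam's two-point method (Tsybakov 2009), square-root scaling (Halfin and Whitt 1981), and stochastic averaging (Hunt and Kurtz 1994). The idea that match quality depends on a small idle supply is familiar from ride-hailing (Besbes et al. 2022).

## 3. The platform model

We use the model of JLLW, with mean occupancy time one as in their simulations.

**Listings and customers.** There are $N$ listings, and finite sets of listing types $\theta$ and customer types $\gamma$. Customers of type $\gamma$ arrive as a Poisson process of rate $\Lambda_\gamma$, and $\Lambda=\sum_\gamma\Lambda_\gamma$. A booked listing becomes available again after an independent exponential time of mean one.

**Choice.** A customer of type $\gamma$ considers each listing of type $\theta$ independently with probability $\alpha_\gamma(\theta)>0$, and has utility $v_\gamma(\theta)>0$ for it. Let $U$ be her total utility for the listings that are both considered and available. She books such a listing $\ell$ with probability $v_\gamma(\theta_\ell)/(\epsilon_\gamma+U)$, where $\epsilon_\gamma>0$. With the remaining probability she leaves.

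**Treatment.** Each customer is independently placed in arm $i=1$ with probability $a_C$, and otherwise in arm $i=0$. Each listing has an arm $j(\ell)\in\{0,1\}$, with nominal treated fraction $a_L$. When $i=j(\ell)=1$, the parameters $\alpha,v$ are replaced by $\tilde\alpha,\tilde v$. The CR design has $a_L=1$, and the LR design has $a_C=1$. Unless stated otherwise, we condition on the arms of the listings.

**Observation.** The set $S_t$ of available listings is an irreducible Markov chain, which we take to be stationary. The *log* consists of $S_0$ and all events in $(0,T]$, including each customer's type, arm, consideration set and choice.

**Mean field sequences.** In the scaling of JLLW, the types and $\alpha,v,\tilde\alpha,\tilde v$ stay fixed as $N\to\infty$. The fraction of listings of each type, $\Lambda_\gamma/N$ and $\epsilon_\gamma/N$ have positive limits, and the treated fraction of each listing type tends to $a_L$. We call this a *mean field sequence*.

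Write $g=(\gamma,i)$ and $e=(\theta,j)$ for types split by arm, omitting empty arms. Let $\lambda_g$ and $\rho_e$ be their limiting rates and masses, and let $w_{ge}=\lim N\alpha v/\epsilon$ for the pair. For a vector $s$ of available masses, set
$$
p_{ge}=\frac{w_{ge}s_e}{1+\sum_{e'}w_{ge'}s_{e'}},\qquad x_{ge}=\lambda_gp_{ge},\qquad \dot s_e=\rho_e-s_e-\sum_gx_{ge}. \tag{1}
$$
We use two results of JLLW. By their Theorem 1, this differential equation has a unique rest point $s^*$, which is interior and attracts every trajectory. By their Theorem 2, if the initial availability counts divided by $N$ converge, then these normalized counts converge in probability to the solution of (1), uniformly on bounded time intervals.

## 4. Experiments: Linear estimators

Let $B_{ij}$ count the bookings of arm-$j$ listings by arm-$i$ customers in $(0,T]$. Put $Q_{ij}=\mathbb E B_{ij}/(NT)$ and $Q=\sum Q_{ij}\le1$. For fixed weights $c=(c_{ij})$, let $\|c\|=\max|c_{ij}|$ and
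$$
X=\sum_{i,j}c_{ij}B_{ij},\qquad \widehat Q_c=\frac X{NT},\qquad Q_c=\mathbb E\widehat Q_c .
$$
We call $X$ the *score*. If the four counts were independent Poisson variables, $\widehat Q_c$ would have the *naive variance*
$$
V_c=\frac1{NT}\sum_{i,j}c_{ij}^2Q_{ij}.
$$

**Additivity.** The weights are *additive* if $c_{ij}=c^C_i+c^L_j$. Equivalently, $\iota=c_{11}-c_{10}-c_{01}+c_{00}$ is zero. Let $m_{ij}=a_C^i(1-a_C)^{1-i}a_L^j(1-a_L)^{1-j}$ be the nominal share of cell $(i,j)$, and define
$$
\chi=a_C(1-a_C)\,a_L(1-a_L)\,\iota=\sum_{i,j}c_{ij}m_{ij}(i-a_C)(j-a_L). \tag{2}
$$

**Examples.** The naive CR estimator has $c_{1j}=1/a_C$ and $c_{0j}=-1/(1-a_C)$. The naive LR estimator has $c_{i1}=1/a_L$ and $c_{i0}=-1/(1-a_L)$. Both are additive. With $\hat q_{ij}=B_{ij}/(NTm_{ij})$, the TSR estimators of JLLW are as follows.

| Estimator | Definition | $\chi$ |
|---|---|---|
| TSRN | $\hat q_{11}-\sum_{ij\ne11}m_{ij}\hat q_{ij}/(1-m_{11})$ | $m_{00}/(1-m_{11})$ |
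| Listing competition | $\hat q_{00}-\hat q_{10}$ | $a_L$ |
| Customer competition | $\hat q_{00}-\hat q_{01}$ | $a_C$ |
| TSRI-$k$ | $\hat q_{11}-\beta\hat q_{01}-(1-\beta)\hat q_{10}-k\beta(1-\beta)(2\hat q_{00}-\hat q_{01}-\hat q_{10})$ | $\beta(1-\beta)(1-3k/2)$ |

The last entry uses their tuning for a balanced market with base allocations $1/2$, namely $\beta=e^{-1}$, $a_C=1-\beta/2$ and $a_L=(1+\beta)/2$. For their choices $k=1,2$, every estimator in the table is non-additive.

## 5. Analysis of variance

All proofs are in Appendix A.

### 5.1. Substitution chains

We construct the process from randomness that does not depend on the state. Each listing carries a Poisson clock of rate one, whose rings make it available if it is occupied. Each customer draws independent exponential variables for her considered listings and for her outside option, with the utilities and $\epsilon_\gamma$ as rates. Her *list* consists of the listings whose variables are below that of the outside option, in increasing order. She books the first available listing on the list.

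**Lemma 1.** *Start two copies at $S\cup\{\ell\}$ and $S\setminus\{\ell\}$, with the same customers, lists and clocks.*

*(a) Until the copies merge, they differ by one listing, the* spare, *which is available in the first copy only. They are still distinct after time $t$ with probability at most $e^{-t}$.*

*(b) Let $c$ be additive, and suppose the spare is in arm $j$ at the start of a time interval. On every sample path, the first copy's score in that interval minus the second's lies in $\{c_{0j},\,c_{1j},\,0,\,c^L_j-c^L_{1-j}\}$.*

For $t\le T$, define the *influence* of listing $\ell$ by
$$
D_t(\ell,S)=f_t(S\cup\{\ell\})-f_t(S\setminus\{\ell\}),
$$
where $f_t(S)$ is the expected score in $(\max(t,0),T]$ given $S_t=S$. Let $h_i(\ell,S)$ be the rate at which arm-$i$ customers book $\ell$ in state $S$.

**Lemma 2.** *For any weights,*
$$
\operatorname{Var}X=\int_{-\infty}^T\mathbb E\Big[\sum_{\ell\in S_t}\sum_ih_i(\ell,S_t)\big(c_{i,j(\ell)}\mathbf 1_{t>0}-D_t(\ell,S_t)\big)^2+\sum_{\ell\notin S_t}D_t(\ell,S_t)^2\Big]dt. \tag{3}
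$$
*In particular, if $|D_t|\le Be^{\min(t,0)}$ always, and $|c_{i,j(\ell)}-D_t(\ell,S)|\le B'$ whenever $t>0$, then*
$$
\operatorname{Var}\widehat Q_c\le\frac Q{NT}\Big(B'^2+B^2+\frac{B^2}T\Big). \tag{4}
$$

### 5.2. Additive estimators

**Theorem 1.** *Fix $T>0$.*

*(a) In every market, additive weights satisfy $\operatorname{Var}\widehat Q_c\le(8+4/T)\|c\|^2Q/(NT)$.*

*(b) In every market, the naive CR estimator with $a_C=1/2$ and the naive LR estimator with $a_L=1/2$ satisfy $\operatorname{Var}\widehat Q_c\le(5+4/T)V_c$.*

*(c) For each estimator in (b), the supremum of $\operatorname{Var}\widehat Q_c/V_c$ is at least $5$, even over markets with one type on each side and $\tilde v>v$.*

**Remark 1.** If listings are assigned to arms independently, the randomness of the assignment adds at most $9\|c\|^2/N$ to the variance of an additive estimator.

The examples in part (c) have large treatment effects. For moderate effects, the naive variance of CR is much more accurate.

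**Proposition 1.** *Suppose $\tilde\alpha=\alpha$ and $v\le\tilde v\le(1+\delta)v$ for all pairs of types. Let $\eta_k=\frac{(1+\delta)^k-1}{(1+\delta)^k+1}$. Then the naive CR estimator with $a_C=1/2$ satisfies*
$$
1-\eta_1^2\le\frac{\operatorname{Var}\widehat Q_c}{V_c}\le1+2\eta_1\eta_2+\Big(2+\frac1T\Big)\eta_2^2 .
$$

The balanced base simulation of JLLW has $\delta=1/4$ and a window of length $T=20$. With these values, the true standard error of CR is between $0.99$ and $1.08$ times the naive one, whatever the heterogeneity and market balance.

### 5.3. Non-additive estimators: Finitely many types

Our lower bounds share one form. Two markets with the same listings and design form a *hard pair with gap $\Delta$* if their values of $Q_c$ differ by at least $\Delta$, while the laws of their logs are within total variation distance $1/2$.

Given a hard pair, Le Cam's argument shows that any function of the log misses $Q_c$ by at least $\Delta/2$ with probability at least $1/4$ in one of the two markets. Since $\widehat Q_c$ is unbiased for $Q_c$, in one of them
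$$
\big(\operatorname{Var}\widehat Q_c\big)^{1/2}\ge\Delta/4. \tag{5}
$$
Moreover, any interval that covers $Q_c$ with probability $0.95$ in both markets has length at least $\Delta$ with probability at least $0.4$ in each.

**Theorem 2.** *(a) For any weights and any mean field sequence with $L$ listing types,*
$$
\limsup_{N\to\infty}\ \sup_{T\ge1}\ NT\operatorname{Var}\widehat Q_c\le(15L\|c\|)^2 .
$$

*(b) There is an absolute constant $\delta_0>0$ with the following property. Fix $a_C,a_L\in(0,1)$, non-additive weights, and $\delta\in(0,\delta_0]$. For every sufficiently large $L$ there is a family of mean field sequences with $L$ listing types, $\alpha=\tilde\alpha=1$ and $v\le\tilde v\le(1+\delta)v$, differing only in $\Lambda/N\in[1-1/L,1]$. For all sufficiently large $N$ and all $T\ge\log(4N)$, two of its markets with $N$ listings form a hard pair with gap*
$$
\frac{|\chi|\,\delta\,L}{50\sqrt{NT}} .
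$$

In part (b) the listing types lie on a path, and each customer type uses two adjacent ones. Only the last listing type has spare capacity. An additional customer therefore pushes bookings along the path, and changes on the order of $L$ matches.

### 5.4. Non-additive estimators: Unrestricted types

The next theorem is our main result.

**Theorem 3.** *There are absolute constants $C,c_*>0$ such that the following hold.*

*(a) For any market, any weights and any $T\ge1$, we have $\operatorname{Var}\widehat Q_c\le C\|c\|^2\log(2N)/T$.*

*(b) Fix $a_C,a_L\in(0,1)$, non-additive weights, and $\delta\in(0,1/2]$. There is an $N_0$ such that, for all $N\ge N_0$ and all $T\ge1$, with any $\lfloor a_LN\rfloor$ listings treated, there is a hard pair with gap*
$$
\frac{c_*\,|\chi|\,\delta}{\sqrt T}.
$$
*Both markets have $\alpha=\tilde\alpha=1$ and $\tilde v=(1+\delta)v$. They differ only in the total arrival rate, and $\Lambda/N=1-O(N^{-1/2})$.*

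In these markets each customer has about $\sqrt N$ favorite listings, up to a constant factor. She books an available favorite if she can, and otherwise settles for another listing. The number of available listings is of order $\sqrt N$, and it fluctuates by the same order. A customer thus finds exactly one favorite available with a probability that fluctuates by a constant amount. When she does, treatment cannot affect her choice. The strength of the treatment therefore varies for all customers together, and averaging over customers does not remove this noise.

The naive variance is always at most $\|c\|^2/(NT)$. By (5), it can understate the variance of any non-additive estimator by a factor of order $N$. In the same markets, with $\delta=1/4$ and $T=20$, the naive standard error of CR is accurate to within 8%.

Theorems 1 and 3 also show how far the deterministic behavior of the mean field limit extends. Row and column totals concentrate around their means uniformly over all markets. No linear combination of the cells outside their span does.

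### 5.5. Discussion: Customers who may leave

Long chains need customers who nearly always have an acceptable second choice.

**Proposition 2.** *Suppose that every customer type, in either arm, leaves with probability at least $\kappa>0$ when all listings are available. Then for any weights and $T\ge1$,*
$$
\operatorname{Var}\widehat Q_c\le\frac{17\|c\|^2Q}{\kappa^2NT}.
$$

This is consistent with the moderate variances in the simulations of JLLW, where most customers leave. The condition is needed for each type. Adding customers who almost never book to our examples lowers the overall conversion rate and leaves the bookings essentially unchanged.

## 6. Bias-variance tradeoff

Call the weights *centered* if $\sum c_{ij}m_{ij}=0$, and *calibrated* if in addition $\sigma=c_{11}m_{11}$ equals one. Without interference, $Q_{11}/m_{11}$ is the booking rate under global treatment, and the other three normalized rates equal the rate under global control. Calibration is exactly the condition for unbiasedness in that case. The CR, LR, TSRN and TSRI-$k$ estimators are calibrated.

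**Proposition 3.** *Consider the mean field limit with one type on each side, $\Lambda/N\to1$, and booking probability $p$ under global control. Let treatment multiply $\alpha v$ by $1+\delta$. For centered weights, as $\delta\to0$,*
$$
Q_c=\delta p\big[\sigma(1-p)+p\chi\big]+O(\delta^2),\qquad \mathrm{GTE}=\delta p\,\frac{1-p}{1+p}+O(\delta^2).
$$
*For calibrated weights, therefore,*
$$
Q_c-\mathrm{GTE}=\delta p^2\Big[\frac{1-p}{1+p}+\chi\Big]+O(\delta^2). \tag{6}
$$

Here the GTE is the steady-state booking rate under global treatment minus that under global control. By (6), all calibrated additive estimators have the same first-order bias as CR and LR. Combining (5), (6) and Theorem 3 gives the tradeoff.

**Corollary 1.** *Suppose a calibrated linear estimator reduces the absolute first-order bias of CR by a fraction $r>0$ in the market of Proposition 3. Then for each $\delta\in(0,1/2]$, all sufficiently large $N$ and all $T\ge1$, there is a market with $N$ listings and $\tilde v=(1+\delta)v$ in which its standard error is at least*
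$$
\frac{c_*}4\cdot\frac{1-p}{1+p}\cdot\frac{r\,\delta}{\sqrt T}.
$$

For example, TSRI-2 has $\chi\approx-0.465$, and removes about 70% of the first-order bias at $p=0.2$.

Calibration matters here. The double diagonal estimator of Chawla and Syrgkanis (2026) applies the LR weights within a TSR design. It is additive with $\sigma=a_C$, so Theorem 1(a) covers it. In this market it changes the first-order bias by shrinking the one-sided estimate by the factor $a_C$.

## 7. Conclusion

In this model, a linear estimator concentrates uniformly over markets if and only if it uses only row and column totals. Calibrated corrections for competition require more than those totals. In a segment that is nearly sold out and whose customers rarely leave, the precision of the corrections can be limited by the duration of the experiment, however large the segment is.

Several questions remain. The standard error bounds in Theorem 3 differ by a factor $\sqrt{\log N}$, and we do not know whether the power of $\kappa$ in Proposition 2 is optimal. Our lower bounds concern the steady-state contrasts $Q_c$, and Corollary 1 concerns fixed linear weights. They do not rule out estimating the GTE by other means, such as different designs or weights that adapt to congestion.

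## Appendix A. Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** A customer acts differently in the two copies only if she books the spare in the first. In the second copy she then either books another listing, which becomes the new spare, or leaves, in which case the copies merge. A ring of the spare's clock also merges them, and such rings occur at rate one. Other rings preserve the difference. This proves (a).

For additive weights, a move of the spare from arm $j'$ to arm $j''$ adds $c^L_{j'}-c^L_{j''}$ to the score difference. These terms sum to $c^L_j-c^L_{j^*}$, where $j^*$ is the arm of the last spare in the interval. If a customer of arm $i$ merges the copies, she adds $c^C_i+c^L_{j^*}$, giving a total of $c_{ij}$. Otherwise nothing more is added. This proves (b). ∎

We record four facts for later use.

*Mixing.* Join any two initial sets by at most $N$ changes of one listing. By Lemma 1, the coupled copies satisfy
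$$
\mathbb P(S_t\ne S'_t)\le\mathbb E|S_t\triangle S'_t|\le Ne^{-t}. \tag{7}
$$

*Stationary mean field limit.* Along a mean field sequence, couple a stationary copy to one that starts with every listing available. Apply (7) and the two theorems of JLLW, letting first $N$ and then $t$ tend to infinity. The stationary normalized counts converge in probability to $s^*$. Hence each $Q_{ij}$ converges to its mean field value.

*Limiting choice rules.* Some examples use utilities that are powers of a parameter $M$. For fixed $N$ and $T$, the choice probabilities converge as $M\to\infty$, and in our examples the limiting finite chain is irreducible. So the stationary law converges, and the law of the log converges in total variation. The first two moments of the counts also converge, since bookings are bounded by arrivals. Strict inequalities proved for $M=\infty$ therefore hold for large finite $M$.

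*Changing the arrival rate.* The Kullback–Leibler divergence between Poisson laws with means $\mu,\mu'$ is at most $(\mu-\mu')^2/\mu'$. By Pinsker's inequality, Poisson processes of rates $\Lambda,\Lambda'\ge N/2$ on an interval of length $W$ satisfy
$$
\mathrm{TV}\le|\Lambda-\Lambda'|\sqrt{W/N}. \tag{8}
$$
The same bound holds for two markets that start from the same law and differ only in their total arrival rate.

**Proof of Lemma 2.** Consider the martingale $\mathbb E[X\mid\text{history up to }t]$. It equals $X$ at time $T$, and tends to $\mathbb EX$ in $L^2$ as $t\to-\infty$, by (7). Its paths have finite variation on bounded intervals, so $\operatorname{Var}X$ is the expected sum of its squared jumps.

A booking of $\ell$ by an arm-$i$ customer causes the jump $c_{i,j(\ell)}\mathbf 1_{t>0}-D_t(\ell,S_{t-})$. A release of $\ell$ causes the jump $D_t(\ell,S_{t-})$. This gives (3). In steady state, bookings and releases each occur at mean rate $NQ$. Together with $\int_{-\infty}^02e^{2t}dt=1$, this gives (4). ∎

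### A.2. Additive estimators and general upper bounds

**Proof of Theorem 1(a) and (b).** The values in Lemma 1(b) have absolute value at most $2\|c\|$. Subtracting one of them from $c_{ij}$ gives $c_{ij}-c_{i'j}$, $c_{ij}$ or $c_{i,1-j}$, which obeys the same bound. For $t<0$, the score difference is zero unless the copies are still distinct at time zero, and this has probability at most $e^t$. So (4) holds with $B=B'=2\|c\|$, which proves (a).

With equal arms, all weights are $\pm2$ and $V_c=4Q/(NT)$. The same lists of values give $(B,B')=(2,4)$ for CR and $(B,B')=(4,2)$ for LR. This proves (b). ∎

**Proof of Theorem 1(c).** Fix $T$ and $\eta\in(0,1/4]$, take $\alpha=\tilde\alpha=1$, and let $N\to\infty$ through even integers. We use two approximations.

(i) Suppose the number $W_t$ of available listings in some group has $\mathbb EW_t^2=o(N)$. The group's bookings equal its clock rings, minus the rings at listings already available, plus $W_0-W_T$. The subtracted count has intensity $W_t$, so its second moment is at most $2T^2\mathbb EW_0^2+2T\,\mathbb EW_0$. Hence bookings and rings differ by $o(\sqrt N)$ in $L^2$.

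(ii) Suppose a class of customers arrives at rate at most $N$ and books whenever $S_t\ne\emptyset$, and that $N^2\mathbb P(S_0=\emptyset)\to0$. Let $A$ count its arrivals and $J\le A$ those who do not book. Then
$$
\mathbb EJ^2\le3NT\,\mathbb EJ+\mathbb E[A^2;A>3NT]\to0.
$$

*CR.* Take $\Lambda=2(1-\eta)N$, $\epsilon=N^{1/4}$, $v=1$ and $\tilde v=M\to\infty$. The number $Y$ of available listings is a birth–death chain, whose stationary law satisfies
$$
\frac{\mathbb P(Y=y)}{\mathbb P(Y=y-1)}=\frac{N-y+1}{(1-\eta)N\big(1+y/(\epsilon+y)\big)}.
$$
For large $N$, this ratio is at least $1+\eta^2/2$ when $y\le\eta\epsilon$, and at most $8/9$ when $y\ge\epsilon$. Thus $\mathbb P(Y=0)\le e^{-\Omega(N^{1/4})}$ and $\mathbb EY^2=O(\sqrt N)$.

Apply (i) to all listings and (ii) to the treated customers. Up to $o(\sqrt N)$ in $L^2$, we get $X=4A_1-2R$, where $A_1$ counts treated arrivals and $R$ counts all rings. These are independent Poisson variables with means $(1-\eta)NT$ and $NT$. Since $Q\to1$, the variance ratio tends to $5-4\eta$.

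*LR.* Treat $N/2$ listings, and take $\Lambda=(1+\eta)N/2$, $\epsilon=1$, $v=M$ and $\tilde v=M^2$, with $M\to\infty$. Customers book a treated listing if possible, and otherwise any available listing. The number of available treated listings is a birth–death chain with successive stationary ratios at most $1/(1+\eta)$, so its second moment is bounded. The number of occupied listings is Poisson$(\Lambda)$ conditioned to be at most $N$, so $\mathbb P(S_0=\emptyset)$ is exponentially small.

Up to $o(\sqrt N)$ in $L^2$, we get $X=4R_1-2A$, where $R_1$ counts rings at treated listings and $A$ counts all arrivals. Since $Q\to(1+\eta)/2$, the variance ratio tends to $(5+\eta)/(1+\eta)$.

Letting $\eta\to0$ completes both cases. ∎

**Proof of Remark 1.** Fix a listing $\ell$. The other listings evolve as they would in the market without $\ell$, after erasing the customers who book $\ell$. Erase these customers one at a time. By the pathwise bound in the proof of Theorem 1(a), each erasure changes the score by at most $2\|c\|$. Each booking of $\ell$ itself contributes at most $\|c\|$, and these bookings have long-run rate at most one.

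So $NQ_c$ is within $3\|c\|$ of the long-run score rate of the market without $\ell$, which does not depend on $j(\ell)$. Changing $j(\ell)$ therefore moves $Q_c$ by at most $6\|c\|/N$. The Efron–Stein inequality bounds the variance of $Q_c$ by $\frac N4(6\|c\|/N)^2$. ∎

**Proof of Proposition 1.** Condition on a customer's type and consideration set. Let $v_\ell$ be her utility for a considered listing $\ell$, and $U$ her total utility for the other considered available listings. She books $\ell$ with probability $v_\ell/(\epsilon+U+v_\ell)$. Given that she does, she would have left in its absence with probability $\epsilon/(\epsilon+U)$. Treatment changes each probability by a factor between $(1+\delta)^{-1}$ and $1+\delta$.

Let $k_i$ be the rate at which arm-$i$ customers merge the copies in Lemma 1. It follows that
$$
|h_1-h_0|\le\eta_1(h_1+h_0),\qquad |k_1-k_0|\le\eta_2(k_1+k_0).
$$
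Under the CR weights, only a merging customer affects the score difference. Integrating the second inequality up to the merging time gives $|D_t|\le2\eta_2e^{\min(t,0)}$.

Put $h=h_0+h_1$ and $\bar c=2(h_1-h_0)/h$, so that $|\bar c|\le2\eta_1$. For $t>0$, the booking term of a listing in (3) is $h(4-2\bar cD_t+D_t^2)$. This lies between $4h(1-\eta_1^2)$ and $4h(1+2\eta_1\eta_2+\eta_2^2)$. Releases in $(0,T]$ contribute between $0$ and $4\eta_2^2NQT$ to (3), and times before zero contribute between $0$ and $4\eta_2^2NQ$. Dividing by $4NQT$ gives the result. ∎

**Proof of Proposition 2.** Fix a customer's type and arm. The two probabilities at the start of the preceding proof are both decreasing in $U$, so they are nonnegatively correlated over her consideration set. Hence a customer who books the spare merges the copies with probability at least $\mathbb E[\epsilon/(\epsilon+U)]\ge\kappa$.

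From any time onward, the expected number of customers who book the spare is thus at most $1/\kappa$. Each changes the score difference by at most $2\|c\|$. Apply (4) with $B=2\|c\|/\kappa$ and $B'=3\|c\|/\kappa$. ∎

**Proof of Theorem 3(a).** Split $(0,T]$ into $\lceil T\rceil$ equal intervals, each of length between $1/2$ and $1$. The score $X_k$ in interval $k$ satisfies $|X_k|\le\|c\|(N+R_k)$, where $R_k$ counts the rings in that interval. Thus $\mathbb EX_k^2\le5\|c\|^2N^2$, and the mean of $|X_k|$ from any starting state is at most $2\|c\|N$. By (7), for $n\ge1$,
$$
|\operatorname{Cov}(X_k,X_{k+n})|\le8\|c\|^2N^2\min\{1,Ne^{-(n-1)/2}\}.
$$
Summing gives $\operatorname{Var}X=O(\|c\|^2N^2T\log(2N))$. ∎

### A.3. Finitely many types

**Proof of Theorem 2(a).** All quantities from (1) are evaluated at $s^*$. Write $c_{ge}$ for the weight of a booking of $e$ by $g$.

*Step 1: The type of the spare converges to a finite Markov chain.* Start the coupling of Lemma 1 from states whose normalized counts tend to $s^*$. The counts stay near $s^*$ on bounded intervals, and the normalized consideration sets obey the law of large numbers. The transition rates of the spare's type therefore converge to those of the following chain. In state $e$, the chain is killed by a clock at rate one, and it meets a customer of type $g$ at rate $x_{ge}/s_e^*$. At a meeting, with probability $p_{ge'}$ it moves to $e'$ and earns $c_{ge}-c_{ge'}$. With the remaining probability it earns $c_{ge}$ and is killed.

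Let $b_e$ be the expected total earnings from state $e$. By the Markov property, the expected earnings in any interval are at most $2\max|b_e|$ in absolute value, times the probability of surviving to its start.

In the finite markets, each listing is booked at a rate bounded uniformly in $N$ and $S$, because $\Lambda/\epsilon_\gamma$ is bounded. Since the spare's lifetime has an exponential tail, $|D_t|\le C'e^{\min(t,0)}$ in all states, with $C'$ independent of $N$ and $T$. Truncating the lifetime shows that, from states converging to $s^*$,
$$
|D_t|\le2\max_e|b_e|\,e^{\min(t,0)}+o(1), \tag{9}
$$
uniformly in $t$ and $T$.

*Step 2: We have $\max|b_e|\le4L\|c\|$.* Conditioning on the first transition gives
$$
s_e^*b_e=\sum_gx_{ge}\Big[c_{ge}-b_e-\sum_{e'}p_{ge'}(c_{ge'}-b_{e'})\Big].
$$
Add an index $o$ for the outside option, with $c_{go}=b_o=0$ and $p_{go}=1-\sum_ep_{ge}$. These equations are the first-order conditions for minimizing the convex function
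$$
\sum_{e\ne o}s_e^*b_e^2+\frac12\sum_g\lambda_g\sum_{e,e'}p_{ge}p_{ge'}\big(c_{ge}-c_{ge'}-b_e+b_{e'}\big)^2,
$$
where the inner sum includes $o$.

Sort the at most $2L+1$ values $b_e$, including $b_o=0$. Suppose two consecutive values differ by more than $2\|c\|$. Move all values on the side of this gap away from zero slightly toward zero, by the same amount. The first sum decreases and no term of the second increases, which contradicts minimality. So every gap is at most $2\|c\|$, and the claim follows.

*Step 3: Completing the proof.* The stationary normalized counts converge in probability to $s^*$, and the total event rate is $O(N)$. Insert (9) into (3), using the bound $C'e^{\min(t,0)}$ for dominated convergence. Uniformly over $T\ge1$,
$$
NT\operatorname{Var}\widehat Q_c\le\big[(8L+1)^2+2(8L)^2\big]\|c\|^2+o(1)\le209L^2\|c\|^2+o(1).\qquad∎
$$

**Proof of Theorem 2(b).** Let $L\ge4$ and $n=L-1$. There are listing types $\theta_1,\dots,\theta_L$, each of limiting mass $1/L$. There are customer types $\gamma_1,\dots,\gamma_n$, each with arrival rate $N(1+r/n)/L$, where $r\in[0,1]$ indexes the family. Thus $\Lambda/N=(n+r)/L$.

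Take $\epsilon_\gamma=N$. Type $\gamma_k$ has utility $M^2$ for $\theta_k$ and for $\theta_{k+1}$, except that $\gamma_n$ has utility $M$ for $\theta_L$. All other utilities are $1/M$. We call $(\gamma_k,\theta_k)$ a *home pair*. Treatment multiplies the utilities of home pairs by $1+\delta$ and changes nothing else. In this proof, $M$ is fixed before $N\to\infty$.

*Step 1: Mean field flows for large $M$.* Let $d_g=\lambda_g-\sum_ex_{ge}$ be the rate of customers who leave. At the rest point, $s_e=\rho_e-\sum_gx_{ge}$ and $x_{ge}=w_{ge}d_gs_e$. With $\Psi(z)=z\log z-z$, these equations say that $x$ maximizes the strictly concave function
$$
\sum_{g,e}x_{ge}\log w_{ge}-\sum_{g,e}\Psi(x_{ge})-\sum_g\Psi(d_g)-\sum_e\Psi(s_e) \tag{10}
$$
subject to $x,d,s\ge0$.

Divide by $\log M$ and let $M\to\infty$. Every limit point of $x$ maximizes the linear objective with coefficients $2$, $1$ and $-1$ on pairs of utility $M^2$, $M$ and $1/M$. This objective is at most the flow into $\theta_1,\dots,\theta_n$ plus the total flow, and hence at most $n/L+(n+r)/L$. Equality holds exactly when those $n$ types are full, all customers book, and pairs of utility $1/M$ carry no flow.

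Summing over arms and working along the path, these conditions have a unique solution. Type $\gamma_k$ sends $(1-(k-1)r/n)/L$ to $\theta_k$ and $kr/(nL)$ to $\theta_{k+1}$. This solution is feasible, by splitting each flow in the proportions $m_{ij}$. So the total flow on home pairs tends to
$$
H(r)=\frac{n-r(n-1)/2}L,\qquad\text{and}\qquad H(0)-H(1)=\frac{L-2}{2L}\ge\frac14 .
$$
The total available mass tends to $(1-r)/L$.

*Step 2: The values of $Q_c$ at $r=0$ and $r=1$ are separated.* We have
$$
d_g=\frac{\lambda_g}{1+\sum_ew_{ge}s_e},\qquad s_e=\frac{\rho_e}{1+\sum_gw_{ge}d_g}.
$$
Passing from arm 0 to arm 1 multiplies either denominator by a factor in $[1,1+\delta]$. So the four flows of a pair $(\gamma,\theta)$ are proportional to $m_{ij}(1+\delta I)^{ij}y^iz^j$, where $I$ indicates a home pair and $y,z\in[1/(1+\delta),1]$. Under these proportions, the mean of $\iota(i-a_C)(j-a_L)$ is
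$$
\chi\,\frac{\delta Iyz+(1-y)(1-z)}{1+O(\delta)}=\chi\big(\delta I+O(\delta^2)\big),
$$
with absolute implied constants.

Write $c_{ij}=c^0+c'(i-a_C)+c''(j-a_L)+\iota(i-a_C)(j-a_L)$. By Step 1, as $M\to\infty$ the row and column totals of $(Q_{ij})$ come within $1/L$ of those of $(m_{ij})$. The mean field value is therefore
$$
Q_c=c^0+\chi\big(\delta H(r)+O(\delta^2)\big)+O(\|c\|/L)+o(1)\qquad(M\to\infty).
$$
Choose $\delta_0$ small, then $L$ large, and then $M$ large. The mean field values at $r=0$ and $r=1$ then differ by at least $|\chi|\delta/5$. By the stationary limit in Section A.1, the finite market values differ by at least $|\chi|\delta/6$ for large $N$.

*Step 3: Two nearby values of $r$ form a hard pair.* Divide $[0,1]$ into $\lceil6\sqrt{NT}/L\rceil$ equal intervals. For large $N$ there are at most $7\sqrt{NT}/L$ of them. At the endpoints $r,r'$ of some interval, the values of $Q_c$ differ by at least $|\chi|\delta L/(42\sqrt{NT})$.

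Consider a process that starts at time $-\log(4N)$ in the stationary law for $r'$ and then runs with parameter $r$. By (7), its log is within total variation $1/4$ of the stationary log for $r$. By (8) and $T\ge\log(4N)$, its distance from the stationary log for $r'$ is at most
$$
|r-r'|\sqrt{2NT}/L\le\sqrt2/6<1/4 .
$$
The triangle inequality completes the proof. ∎

### A.4. Unrestricted types

**Proof of Theorem 3(b).** Let $K\ge1$ be an absolute constant, chosen in Step 4. Each listing is its own type. A customer's type is a set $F$ of *favorites*, which contains each listing independently with probability $\pi=1/(K\sqrt N)$. She has $\epsilon=1$, utility $M^2$ for favorites, and utility $M$ for other listings. The total arrival rate is
$$
\Lambda=N-\omega\sqrt N,\qquad\omega\in[0,K].
$$
We work with $M=\infty$. The customer's *choice set* is then $F\cap S$ if that set is nonempty, and $S$ otherwise. She picks a listing from it with probability proportional to $(1+\delta)^{i\,j(\ell)}$.

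*Step 1: The reduced chain.* Let $Y=|S|$, let $Z$ count the available treated listings, and put $u=Z/Y$, with $u=0$ if $Y=0$. By symmetry $(Y,Z)$ is a Markov chain, and in steady state $S$ is uniform given $(Y,Z)$.

Every customer books when $Y>0$. So $Y$ is itself a birth–death chain, and $N-Y$ is Poisson$(\Lambda)$ conditioned to be at most $N$. Let $\xi$ be standard normal. By the central limit theorem,
$$
Y/\sqrt N\ \Rightarrow\ \omega+\xi\ \text{ conditioned to be positive}. \tag{11}
$$
This also holds along convergent sequences of $\omega$. Hence $\mathbb P(1\le Y\le N^{2/3})\to1$ uniformly over $\omega\in[0,K]$.

Define
$$
\varphi(u)=\frac{(1+\delta)u}{1+\delta u},\qquad \psi(u)=\varphi(u)-u=\delta u\,\big(1-\varphi(u)\big)=\frac{\delta}{1+\delta}\,\varphi(u)(1-u). \tag{12}
$$
The function $\psi$ is concave and nonnegative, and it vanishes at $0$ and $1$.

Suppose $Y>0$, and let $\hat u$ be the treated fraction of a customer's choice set. Given the state and $|F\cap S|$, its mean is $u$. A control customer therefore books a treated listing with probability $u$. A treated customer does so with probability $u+G$, where $G=\mathbb E[\psi(\hat u)\mid Y,Z]$. Set $G=0$ when $Y=0$.

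If no favorite is available, then $\hat u=u$. If exactly one is available, then $\psi(\hat u)=0$. Applying Jensen's inequality in the other cases gives
$$
(1-\pi)^Y\psi(u)\le G\le\big[1-Y\pi(1-\pi)^{Y-1}\big]\psi(u). \tag{13}
$$

*Step 2: The cell rates are determined by $\mathbb EG$.* Up to $o(1)$, the row totals are $1-a_C$ and $a_C$, while $Q_{01}=(1-a_C)\mathbb Eu$ and $Q_{11}=a_C\mathbb E(u+G)$. Bookings and releases of treated listings balance, so
$$
Q_{01}+Q_{11}=\frac{\lfloor a_LN\rfloor-\mathbb EZ}N=a_L+o(1).
$$
Eliminating $\mathbb Eu$ gives $Q_{ij}=m_{ij}+(-1)^{i+j}a_C(1-a_C)\mathbb EG+o(1)$. Therefore
$$
Q_c=\sum_{i,j}c_{ij}m_{ij}+\iota\,a_C(1-a_C)\,\mathbb EG+o(1). \tag{14}
$$

*Step 3: For fixed $\omega$, every weak limit point of $(Y/\sqrt N,u)$ satisfies $u\le a_L\le\varphi(u)$ almost surely.* Put $x=Y/\sqrt N$ and $P=u+a_CG$. When $x$ lies in a compact subset of $(0,\infty)$, the transitions are as follows.

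| Event | Rate, up to $O(\sqrt N)$ | Change in $u$ |
|---|---|---|
| Treated listing released | $Na_L$ | $(1-u)/(Y+1)$ |
| Control listing released | $N(1-a_L)$ | $-u/(Y+1)$ |
| Treated listing booked | $NP$ | $-(1-u)/(Y-1)$ |
| Control listing booked | $N(1-P)$ | $u/(Y-1)$ |

The drift of $u$ is $(N/Y)(a_L-P)+O(1)$. The drift of $x$ is $(N-Y-\Lambda)/\sqrt N=O(1)$. Jumps of $(x,u)$ have size $O(N^{-1/2})$ and total rate at most $2N$.

Let $\zeta\ge0$ be smooth with compact support in $(0,\infty)\times[0,1]$, and set $f(x,u)=x\int_0^u\zeta(x,u')\,du'$. By Taylor's theorem, the generator $\mathcal A$ satisfies
$$
\mathcal Af=\sqrt N\,\zeta(x,u)\,(a_L-P)+O(1),
$$
uniformly over states. Stationarity gives $\mathbb E\,\mathcal Af=0$, so $\mathbb E[\zeta(x,u)(a_L-P)]\to0$.

By (13), $u\le P\le\varphi(u)$. Every limit law thus satisfies
$$
\mathbb E[\zeta(x,u)(a_L-u)]\ge0\ge\mathbb E[\zeta(x,u)(a_L-\varphi(u))]
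$$
for all such $\zeta$. Since $x>0$ almost surely by (11), the claim follows.

*Step 4: The values of $Q_c$ at $\omega=0$ and $\omega=K$ are separated.* Let $A=\delta a_L(1-a_L)$. By Step 3, (12) and $\delta\le1/2$, every limit law has $\frac23A\le\psi(u)\le A$ almost surely. Now (11) and (13) give
$$
\liminf_N\ \mathbb E_{\omega=0}\,G\ge\tfrac23A\ \mathbb E\,e^{-|\xi|/K},
$$
$$
\limsup_N\ \mathbb E_{\omega=K}\,G\le A\ \mathbb E\big[1-(1+\xi/K)e^{-(1+\xi/K)}\ \big|\ \xi>-K\big].
$$
As $K\to\infty$, the coefficients of $A$ tend to $2/3$ and $1-1/e$, which differ by more than $1/30$. Fix $K$ so that the coefficients themselves differ by more than $1/30$. This choice does not depend on $c$, $a_C$, $a_L$ or $\delta$. By (2) and (14), for all large $N$,
$$
|Q_c(\omega=0)-Q_c(\omega=K)|>|\chi|\delta/40. \tag{15}
$$
Neither side depends on $T$.

*Step 5: For $T\ge1$, the stationary logs at $\omega$ and $\omega'$ are within total variation $6\sqrt T\,|\omega-\omega'|+o(1)$, where the error is uniform in $\omega$, $\omega'$ and $T$.* Consider an intermediate process that starts at time $-1$ in the stationary law for $\omega'$ and then runs with parameter $\omega$. By (8), its log is within $|\omega-\omega'|\sqrt{T+1}$ of the stationary log for $\omega'$. It has the same dynamics as the stationary process for $\omega$, so it remains to compare the states of these two processes at time zero.

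By (8) with $W=1$, the Poisson laws with means $\Lambda$ and $\Lambda'$ are within $|\omega-\omega'|$. Each gives probability at least $1/2$ to $\{0,\dots,N\}$, since $N$ is a median of Poisson$(N)$. Conditioning on this set increases their distance by a factor of at most $4$. We can therefore couple the two values of $Y_{-1}$ to agree except with probability $4|\omega-\omega'|$.

When they agree, give both processes the same path of $Y$. At each jump, use a common uniform variable to decide whether the listing involved is treated. Suppose $Z\ge Z'$.

- A release involves a treated listing with probability $(\lfloor a_LN\rfloor-Z)/(N-Y)$, which decreases in $Z$. So a release cannot increase $Z-Z'$.
- A booking involves a treated listing with probability $(1-a_C)Z/Y+a_C\mathbb E[\varphi(\hat u)\mid Y,Z]$. The second term is nondecreasing in $Z$, because relabeling an available listing as treated cannot lower $\hat u$. So a booking cannot increase $Z-Z'$, and it reduces $Z-Z'$ by one with probability at least $(1-a_C)(Z-Z')/Y$.

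Once equal, $Z$ and $Z'$ stay equal. The case $Z\le Z'$ is symmetric.

With probability $1-o(1)$, at least $3N/4$ customers arrive in $[-1,0]$. By stationarity and Step 1, the expected number who find $Y\notin[1,N^{2/3}]$ is $o(N)$. Thus, with probability $1-o(1)$, at least $N/2$ bookings occur at states with $Y\le N^{2/3}$. Conditional on any such path of $Y$ and on the initial states,
$$
\mathbb E|Z_0-Z_0'|\le N\exp\big(-(1-a_C)N^{1/3}/2\big)=o(1).
$$
In both processes $S_0$ is uniform given $(Y_0,Z_0)$, by symmetry. The laws of $S_0$ are therefore within $4|\omega-\omega'|+o(1)$. The claim follows from $4+\sqrt{T+1}\le6\sqrt T$.

*Step 6: Completing the proof.* Divide $[0,K]$ into $\lceil24K\sqrt T\rceil\le25K\sqrt T$ equal intervals. By (15), the values of $Q_c$ at the endpoints of some interval differ by more than $|\chi|\delta/(1000K\sqrt T)$. By Step 5, the corresponding logs are within total variation $1/4+o(1)$. This is below $1/2$ once $N\ge N_0$, with $N_0$ independent of $T$. Both inequalities are strict, so they hold for a sufficiently large finite $M$. The theorem follows with $c_*=1/(1000K)$. ∎

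### A.5. First-order bias

**Proof of Proposition 3.** Let $w$ be the control value of $w_{ge}$. In the mean field steady state, let $\bar d_i$ be the probability that an arm-$i$ customer leaves, and $\bar s_j$ the available fraction of arm-$j$ listings. Empty arms have $m_{ij}=0$ and can be ignored. From (1),
$$
Q_{ij}=m_{ij}\,w(1+\delta)^{ij}\,\bar d_i\bar s_j,\qquad \frac{\bar d_1}{\bar d_0}=1-\delta a_Lw\bar d_1\bar s_1,\qquad \frac{\bar s_1}{\bar s_0}=1-\delta a_Cw\bar d_1\bar s_1 .
$$
The steady state is smooth in $\delta$, since it is the interior maximizer of (10), whose Hessian is negative definite. At $\delta=0$ we have $\bar d_i=\bar s_j=1-p$ and $w(1-p)^2=p$. Thus, for some $q=p+O(\delta)$ common to all cells,
$$
Q_{ij}=m_{ij}\,q\,\big[1+\delta\,(ij-p\,a_Li-p\,a_Cj)\big]+O(\delta^2).
$$
For centered weights, (2) gives $\sum c_{ij}m_{ij}(a_Li+a_Cj)=\sigma-\chi$. Hence $Q_c=\delta p\,[\sigma-p(\sigma-\chi)]+O(\delta^2)$, which is the first formula.

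Under global treatment, the booking rate solves $Q=w(1+\delta)(1-Q)^2$. Differentiating logarithmically at $\delta=0$ gives $Q'(0)\,[1/p+2/(1-p)]=1$. So $Q'(0)=p(1-p)/(1+p)$, which is the second formula. Subtracting, with $\sigma=1$, gives (6). ∎
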